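# What the shift gains in the preconditioned Steihaug-Toint method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lukšan, Matonoha and Vlček observed that shifting the model matrix by a Lanczos estimate of the Lagrange multiplier helps the Steihaug-Toint method when a preconditioner is combined with a Euclidean trust region. We determine what the shift gains in the worst case. Let the objective function be bounded below and have a bounded Hessian, and let the radius grow by at most a fixed factor per iteration. Let $M_i,K_i\ge1$ be nondecreasing bounds for the norms of the model matrices and the condition numbers of the preconditioners. Then a subsequence of the gradients is guaranteed to tend to zero exactly when $\sum 1/(M_iK_i)=\infty$ without the shift, and exactly when $\sum 1/(M_i\sqrt{K_i})=\infty$ with it. For constant bounds, the worst-case iteration counts have the orders $MK\varepsilon^{-2}$ and $M\sqrt K\varepsilon^{-2}$. For Newton's method with a Lipschitz continuous Hessian, the exact exponents of $K_i$ in the convergence criteria are $3/4$ and $1/2$. We also find the best constant in the Cauchy decrease condition and, for convex models and boundary steps, in the preconditioned analogue of Yuan's one-half theorem.

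**Keywords:** Unconstrained optimization, trust-region methods, truncated conjugate gradients, preconditioning, global convergence, worst-case complexity.

## 1 Introduction

Trust-region methods for large problems often compute their steps by preconditioned conjugate gradients (CG). If the trust region remains a Euclidean ball, the CG path can leave it in a direction almost orthogonal to the gradient. We study how much this costs and how much of the loss is recovered by a shift.

Let $F:\mathcal R^n\to\mathcal R$ be twice continuously differentiable, with

$$\inf F>-\infty,\qquad \|\nabla^2F(x)\|\le L\quad\text{for all }x. \tag{1}$$

All norms are Euclidean and the arithmetic is exact. At the point $x_i$ we have the gradient $g_i$, assumed nonzero, a symmetric matrix $B_i$ and a radius $\Delta_i>0$. A direction vector with $\|d_i\|\le\Delta_i$ is assessed by means of

$$Q_i(d)=\tfrac12d^TB_id+g_i^Td,\qquad \rho_i=\frac{F(x_i+d_i)-F(x_i)}{Q_i(d_i)}.$$

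We set $x_{i+1}=x_i+d_i$ if $\rho_i>0$ and $x_{i+1}=x_i$ otherwise. The radii satisfy

$$\rho_i<\underline\rho\quad\Rightarrow\quad \underline\beta\|d_i\|\le\Delta_{i+1}\le\overline\beta\|d_i\|, \tag{2}$$

$$\rho_i\ge\underline\rho\quad\Rightarrow\quad \Delta_i\le\Delta_{i+1}\le\overline\eta\Delta_i, \tag{3}$$

where $0<\underline\rho<1$ and $0<\underline\beta\le\overline\beta<1\le\overline\eta$. An iteration with $\rho_i\ge\underline\rho$ is called *successful*. This is the framework of [9], with the customary bound $\overline\eta$ on the enlargement added. An upper bound on the radii may also be imposed.

When discussing one iteration we drop the index $i$. Let $d^*$ solve the subproblem

$$\text{minimize}\quad Q(d)\quad\text{subject to}\quad\|d\|\le\Delta, \tag{4}$$

and let $\lambda$ be its Lagrange multiplier. Let $\lambda_k$ be the multiplier of (4) restricted to $\mathcal K_k=\operatorname{span}\{g,Bg,\dots,B^{k-1}g\}$. It is available after $k$ Lanczos steps [5].

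Given a shift $\tilde\lambda\ge0$ and a symmetric preconditioner $C\succ0$, put $A=B+\tilde\lambda I$. The CG method for $Ad=-g$ starts from $z_0=0$, $p_0=-C^{-1}g$ and uses

$$r_j=-g-Az_j,\qquad \theta_j=r_j^TC^{-1}r_j,\qquad \alpha_j=\theta_j/p_j^TAp_j,$$

$$z_{j+1}=z_j+\alpha_jp_j,\qquad p_{j+1}=C^{-1}r_{j+1}+(\theta_{j+1}/\theta_j)p_j. \tag{5}$$

If $p_j^TAp_j\le0$ or $\|z_{j+1}\|\ge\Delta$, it returns the point $d=z_j+tp_j$ with $t>0$ and $\|d\|=\Delta$. Otherwise it may return $d=z_{j+1}$ provided that $\|r_{j+1}\|\le\overline\omega\|g\|$, where $0\le\overline\omega<1$ is fixed. It always does so if $r_{j+1}=0$. We compare two choices of the shift:

- **PST**, the preconditioned method of Steihaug [12] and Toint [13], has $\tilde\lambda=0$.
- **PSST**, the shifted method of Lukšan, Matonoha and Vlček [9], has $\tilde\lambda=\lambda_k$ for a fixed $k\ge1$.

In the experiments of [9], the shift saves no time without a preconditioner, but PSST is much faster than PST on several difficult problems. The theory given there does not distinguish the two methods. It establishes the Cauchy decrease condition

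$$-Q(d)\ge\underline\sigma\|g\|\min(\|d\|,\|g\|/\|B\|) \tag{6}$$

with $\underline\sigma=1/(8\kappa(C))$, where $\kappa$ denotes the spectral condition number, and deduces convergence when $\|B_i\|$ and $\kappa(C_i)$ are bounded. This suggests our question. *Does the shift allow the method to tolerate worse conditioned preconditioners, and by how much?*

Throughout the paper, $M_i\ge1$ and $K_i\ge1$ are nondecreasing sequences with

$$\|B_i\|\le M_i,\qquad \kappa(C_i)\le K_i. \tag{7}$$

We show that, under (1)–(3), the following conditions guarantee $\liminf\|g_i\|=0$, and that none of them can be weakened.

| Model matrices | PST | PSST |
|---|---|---|
| General $B_i$ | $\sum M_i^{-1}K_i^{-1}=\infty$ | $\sum M_i^{-1}K_i^{-1/2}=\infty$ |
| $B_i=\nabla^2F(x_i)$, with $\nabla^2F$ Lipschitz continuous | $\sum K_i^{-3/4}=\infty$ | $\sum K_i^{-1/2}=\infty$ |

For constant bounds, the usual argument based on $\underline\sigma=1/(8K)$ gives $O(MK^2\varepsilon^{-2})$ iterations to reach $\|g_i\|<\varepsilon$. We prove that the exact dependence on $K$ is $K$ for PST and $\sqrt K$ for PSST. Moreover, for bounded $B_i$, the iterates of PSST cannot converge to a nonstationary point, whatever the preconditioners are.

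The condition $\sum1/M_i=\infty$ is due to Powell [11], whose counting argument we use. Complexity bounds for growing $M_i$ are studied in [8]. The standard theory of preconditioned trust regions [3] assumes uniformly equivalent norms, which corresponds to bounded $K_i$. For bounded $M_i$, our condition for PST with general matrices is the analogue of Zoutendijk's condition for line searches. False convergence of line-search Newton methods is examined in [1] and [10].

Yuan [14] proved that the unpreconditioned Steihaug-Toint step, when it ends on the boundary, attains half of the optimal decrease of a strictly convex model. A decrease proportional to $\tilde\lambda\|d\|^2$ is exploited in [4] for a shift fixed by the required accuracy. Our examples use extremal preconditioners as in [7] and Hermite interpolation as in [2].

Section 2 estimates the decrease in one iteration. The convergence theorems follow in Section 3, and Section 4 shows that they are sharp.

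## 2 Decrease of the quadratic model

We begin with four lemmas. The first describes how far a preconditioner can turn a vector, the next two concern the CG path, and the fourth provides subproblems with $\lambda_k=0$. Put

$$\gamma(\kappa)=\frac{2\sqrt\kappa}{1+\kappa},\qquad\kappa\ge1.$$

This function decreases from $1$ to $0$, and $\kappa^{-1/2}\le\gamma(\kappa)\le2\kappa^{-1/2}$. In this section $\gamma=\gamma(\kappa(C))$, and $\|g\|/0$ means $\infty$.

**Lemma 1** *Every vector $d$ satisfies $d^TCd\ge\gamma\|d\|\|Cd\|$. Conversely, let $n\ge2$ and let $p$ be a unit vector with $-g^Tp=\gamma(\kappa)\|g\|$. Then there is a preconditioner with condition number $\kappa$ for which $p_0$ is a positive multiple of $p$.*

**Proof.** The first assertion is the Kantorovich inequality $(v^Tv)^2\ge\gamma^2(v^TCv)(v^TC^{-1}v)$ for $v=C^{1/2}d$. The matrix $\operatorname{diag}(\kappa,1,\dots,1)$ maps $(1,\sqrt\kappa,0,\dots,0)^T$ to $(\kappa,\sqrt\kappa,0,\dots,0)^T$. The cosine of the angle between these vectors is $\gamma(\kappa)$, so an orthogonal change of coordinates gives the second assertion. □

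We call $d=z_m+tp_m$ a *path point* if $p_j^TAp_j>0$ for $j<m$, $r_m\ne0$, $t>0$ and $t\,p_m^TAp_m\le\theta_m$. The returned direction vector is a path point, and so are the preceding iterates $z_1,\dots,z_m$.

**Lemma 2** *Let $d=z_m+tp_m$ be a path point. Then*

$$0\le z_j^TAz_j=z_j^TAd=-g^Tz_j<-g^Td,\qquad 0\le j\le m, \tag{8}$$

$$-2Q(d)\ge-g^Td+\tilde\lambda\|d\|^2. \tag{9}$$

*Moreover, there is a convex combination $y=\sum_{j=0}^mw_jz_j$ such that*

$$-g^Td\ge\gamma\|g+Ay\|\|d\|-g^Ty. \tag{10}$$

**Proof.** We use the CG relations $p_j^TAp_l=0$ for $j\ne l$ and $-g^Tp_l=\theta_l$, see [6]. They are algebraic and do not require $A\succ0$. Write $d=\sum_{l\le m}t_lp_l$, with $t_l=\alpha_l$ for $l<m$ and $t_m=t$. The three middle terms of (8) equal $\sum_{l<j}\alpha_l\theta_l$, while

$$-g^Td=\sum_{l\le m}t_l\theta_l\ge\sum_{l\le m}t_l^2p_l^TAp_l=d^TAd.$$

This proves (8). It also proves (9), because $-2Q(d)=-2g^Td-d^TAd+\tilde\lambda\|d\|^2$.

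Induction in (5) gives $Cp_l/\theta_l=\sum_{j\le l}r_j/\theta_j$. Hence $Cd$ is a combination of $r_0,\dots,r_m$ with positive coefficients. Denote their sum by $\tau$ and the normalized coefficients by $w_j$. Then $Cd=-\tau(g+Ay)$, and Lemma 1 yields

$$-(g+Ay)^Td\ge\gamma\|g+Ay\|\|d\|.$$

Since $y^TAd=-g^Ty$ by (8), we obtain (10). □

**Lemma 3** *Every path point satisfies*

$$-g^Td\ge\gamma\|g\|\min(\|d\|,\|g\|/\|A\|).$$

**Proof.** We use induction on $m$. For $m=0$ we have $y=0$, and (10) gives the assertion. Let $m\ge1$, so that $A\ne0$, and put $R=\|g\|/\|A\|$.

If $\|z_j\|\ge R$ for some $j\le m$, then (8) and the induction hypothesis give $-g^Td\ge-g^Tz_j\ge\gamma\|g\|R$.

Otherwise $s=\sum w_j\|z_j\|<R$. The induction hypothesis gives $-g^Ty\ge\gamma\|g\|s$, and the triangle inequality gives $\|g+Ay\|\ge\|g\|(1-s/R)$. By (10),

$$-g^Td\ge\gamma\|g\|\left[\left(1-\frac sR\right)\|d\|+\frac sR\,R\right]\ge\gamma\|g\|\min(\|d\|,R).\qquad\square$$

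**Lemma 4** *Let $B=h\operatorname{diag}(1,2,\dots,k,\xi)$, where $h>0$ and $0\le\xi\le1$. Let $g=(b_1,\dots,b_k,b_0)^T$, where $|b_j|\ge b>0$ for $1\le j\le k$. If*

$$h\Delta\ge(1+4^kb_0^2/b^2)\|g\|,$$

*then $\lambda_k=0$.*

**Proof.** Every $v\in\mathcal K_k$ has the form $\pi(B/h)g$ with a polynomial $\pi$ of degree less than $k$. The Lagrange polynomials for the nodes $1,\dots,k$ satisfy $|\ell_j(\xi)|\le|\ell_j(0)|=\binom kj$. Hence $\pi(\xi)^2\le4^k\sum_{j=1}^k\pi(j)^2$ and

$$\|v\|^2\le\left(1+\frac{4^kb_0^2}{b^2}\right)\sum_{j=1}^kb_j^2\pi(j)^2\le\frac{\Delta}{\|g\|}\,v^TBv.$$

Thus $Q$ is strictly convex on $\mathcal K_k$. Its unconstrained minimizer $v$ on $\mathcal K_k$ satisfies $v^TBv=-g^Tv\le\|g\|\|v\|$, so $\|v\|\le\Delta$. □

These lemmas determine the best constant in (6). The same constant replaces $1/2$ in Yuan's theorem.

**Theorem 1** *Let $d$ be the direction vector obtained with any shift $\tilde\lambda\ge0$ and any preconditioner with condition number $\kappa$. Put $\underline\sigma=\gamma/2=\sqrt\kappa/(1+\kappa)$.*

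*(a) Inequality (6) holds for every symmetric $B$.*

*(b) If $B\succeq0$ and $\|d\|=\Delta$, then $-Q(d)\ge-\underline\sigma\,Q(d^*)+\tilde\lambda\Delta^2/4$.*

*(c) For every $\kappa>1$ and $k\ge1$, the constant $\underline\sigma$ cannot be increased in (a) or (b), either for PST or for PSST.*

**Proof.** (a) Put $t=\min(\|d\|,\|g\|/\|B\|)$ and $R=\|g\|/(\|B\|+\tilde\lambda)$. Lemma 3 and (9) give

$$-2Q(d)\ge\gamma\|g\|\min(t,R)+\tilde\lambda t^2.$$

This suffices if $t\le R$. If $t>R$, then

$$\|g\|(t-R)=R\big((\|B\|+\tilde\lambda)t-\|g\|\big)\le R\tilde\lambda t\le\tilde\lambda t^2.$$

Since $\gamma\le1$, we again have $-2Q(d)\ge\gamma\|g\|t$.

(b) The function $\tilde Q(v)=\frac12v^TAv+g^Tv$ is convex. With $y$ from Lemma 2,

$$\tilde Q(d^*)\ge\tilde Q(y)+(g+Ay)^T(d^*-y)\ge-\tfrac12y^TAy-\|g+Ay\|\Delta.$$

Convexity and (8) give $0\le y^TAy\le\sum w_jz_j^TAz_j=-g^Ty$. Therefore (10) implies

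$$-g^Td\ge-\gamma\tilde Q(d^*)\ge-\gamma Q(d^*)-\tilde\lambda\Delta^2/2.$$

Substitution into (9) proves (b).

(c) Both examples have $\|g\|=\Delta=1$ and $\lambda_k=0$, so that PST and PSST coincide. In each we find a unit vector $p$ with $-g^Tp=p^TBp=\gamma$. The preconditioner from Lemma 1 then gives $d=z_1=p$ and $-Q(d)=\gamma/2$.

For (a), take $g=-e_1$, $B=\operatorname{diag}(1,\gamma/(1+\gamma))$ and $p=(\gamma,\sqrt{1-\gamma^2})^T$. Then (6) is an equality.

For (b), choose $\gamma<b_0<1$ and $b>0$ with $kb^2+b_0^2=1$, and put $c=\gamma/b_0$. In $\mathcal R^{k+2}$ take

$$B=\operatorname{diag}\big(h,2h,\dots,kh,\,0,\,\gamma/(1-c^2)\big),$$

$$g=-(b,\dots,b,\,b_0,\,0)^T,\qquad p=(0,\dots,0,\,c,\,\sqrt{1-c^2})^T.$$

The last coordinate vanishes on $\mathcal K_k$, so Lemma 4 gives $\lambda_k=0$ for large $h$. Finally, $-Q(d^*)\ge-Q(e_{k+1})=b_0$, and $b_0$ can be arbitrarily close to $1$. □

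Thus the shift does not improve the constant in (6). Its effect is on short steps, where it removes the dependence on the preconditioner altogether.

**Theorem 2** *For every preconditioner, the direction vectors of PST and PSST satisfy*

$$\|d\|\ge\frac{1-\overline\omega}{3}\min\left(\Delta,\frac{\|g\|}{\|B\|}\right). \tag{11}$$

*The direction vector of PSST also satisfies*

$$\|B\|\|d\|\le\frac{1-\overline\omega}{2}\|g\|\quad\Rightarrow\quad-Q(d)\ge\frac{1-\overline\omega}{4}\|g\|\|d\|. \tag{12}$$

**Proof.** Let the columns of $Z$ be an orthonormal basis of $\mathcal K_k$, and let $Z\tilde d$ solve the restricted subproblem. Then $(Z^TBZ+\lambda_kI)\tilde d=-Z^Tg$, where $\|Z^Tg\|=\|g\|$, $\|\tilde d\|\le\Delta$ and $\lambda_k\|\tilde d\|=\lambda_k\Delta$. Consequently,

$$\|g\|/\Delta-\|B\|\le\lambda_k\le\|g\|/\Delta+\|B\|. \tag{13}$$

If $\|d\|<\Delta$, the stopping rule gives

$$(\|B\|+\tilde\lambda)\|d\|\ge(1-\overline\omega)\|g\|. \tag{14}$$

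For both methods $\|B\|+\tilde\lambda\le3\max(\|B\|,\|g\|/\Delta)$, so (11) follows. If $\|d\|=\Delta$, then (11) is trivial.

For PSST, the left inequality in (13) shows that (14) also holds when $\|d\|=\Delta$. By (8), (9) and (14),

$$-2Q(d)\ge\tilde\lambda\|d\|^2\ge\|d\|\big((1-\overline\omega)\|g\|-\|B\|\|d\|\big),$$

which proves (12). □

## 3 Global convergence

In the usual convergence proof, the constant $\underline\sigma$ enters twice. It bounds the decrease in a successful iteration, and it determines how small the radius can become. For PSST, implication (12) removes the second occurrence. We write $\gamma_i=\gamma(K_i)$ and start with a weighted form of the counting argument of [11].

**Lemma 5** *Let $\Delta_1\ge\delta_1\ge\dots\ge\delta_N>0$ and $\varepsilon>0$. For all $i\le N$, suppose that $\|g_i\|\ge\varepsilon$, that $\delta_i\le\varepsilon/M_i$, and that $\underline\beta\|d_i\|\ge\delta_i$ if iteration $i$ is unsuccessful. Then, for PST and PSST, we have $\Delta_i\ge\delta_i$ for $i\le N$ and*

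$$\sum_{i=1}^N\gamma_i\delta_i\le c_0\left(\frac{F(x_1)-\inf F}{\varepsilon}+\Delta_1\right),$$

*where $c_0$ depends only on $\underline\rho,\overline\beta,\overline\eta,\overline\omega$.*

**Proof.** Induction in (2)–(3) gives $\Delta_i\ge\delta_i$ and $\Delta_{i+1}\ge\delta_i$. By Theorem 1(a) and (11), a successful iteration satisfies

$$F(x_i)-F(x_{i+1})\ge\frac{\underline\rho(1-\overline\omega)}6\,\varepsilon\gamma_i\delta_i. \tag{15}$$

Choose a positive integer $q$ with $\zeta=\overline\eta^{\,1/q}\,\overline\beta^{\,1-1/q}<1$. Let $n_i$ be the number of successful iterations among the first $i$.

If $n_i\le i/q$, then

$$\gamma_i\delta_i\le\Delta_{i+1}\le\Delta_1\overline\eta^{\,n_i}\overline\beta^{\,i-n_i}\le\Delta_1\zeta^i.$$

These indices contribute at most $\Delta_1/(1-\zeta)$ to the sum.

If $n_i>i/q$, assign to $i$ the index $j$ of the $\lceil i/q\rceil$-th successful iteration. Then $j\le i$, so $\gamma_i\delta_i\le\gamma_j\delta_j$. Each $j$ is assigned at most $q$ times. Since $F(x_i)$ is nonincreasing, summing (15) completes the proof. □

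**Theorem 3** *Assume (1)–(3) and (7). Put $a=1$ for PST and $a=1/2$ for PSST. Then, for every $N$,*

$$\min_{i\le N}\|g_i\|^2\le c\left(\sum_{i=1}^N\frac1{M_iK_i^a}\right)^{-1}. \tag{16}$$

*The constant $c$ depends only on $L$, $\Delta_1$, an upper bound for $F(x_1)-\inf F$, and $\underline\rho,\underline\beta,\overline\beta,\overline\eta,\overline\omega$. In particular, $\liminf\|g_i\|=0$ if $\sum1/(M_iK_i^a)=\infty$.*

**Proof.** Put $\varepsilon=\min_{i\le N}\|g_i\|$. By (1), $\varepsilon^2\le\|g_1\|^2\le2L(F(x_1)-\inf F)$. Let iteration $i\le N$ be unsuccessful. Then

$$-(1-\underline\rho)Q_i(d_i)<F(x_i+d_i)-F(x_i)-Q_i(d_i)\le\tfrac12(L+1)M_i\|d_i\|^2. \tag{17}$$

For PST, either $\|d_i\|\ge\varepsilon/M_i$, or Theorem 1(a) gives $-Q_i(d_i)\ge\gamma_i\varepsilon\|d_i\|/2$. Using (17) in the latter case, we obtain in both cases

$$\|d_i\|\ge\frac{1-\underline\rho}{L+1}\cdot\frac{\gamma_i\varepsilon}{M_i}.$$

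For PSST, either $\|d_i\|\ge(1-\overline\omega)\varepsilon/(2M_i)$, or (12) gives $-Q_i(d_i)\ge(1-\overline\omega)\varepsilon\|d_i\|/4$. In the same way,

$$\|d_i\|\ge\frac{(1-\underline\rho)(1-\overline\omega)}{2(L+1)}\cdot\frac{\varepsilon}{M_i}. \tag{18}$$

Hence Lemma 5 applies with $\delta_i=c_1\varepsilon\gamma_i^{2a-1}/M_i$, where $c_1>0$ is sufficiently small. Since $\varepsilon$ is bounded as above, $c_1$ can be chosen to depend only on the listed quantities. We obtain

$$c_1\varepsilon^2\sum_{i=1}^N\frac{\gamma_i^{2a}}{M_i}\le c_0\big(F(x_1)-\inf F+\Delta_1\varepsilon\big).$$

Now (16) follows from $\gamma_i^{2a}\ge K_i^{-a}$. □

Exact second derivatives narrow the gap between the two methods.

**Theorem 4** *Assume (1)–(3) and $\kappa(C_i)\le K_i$. Let $\nabla^2F$ be Lipschitz continuous and let $B_i=\nabla^2F(x_i)$. Put $a=3/4$ for PST and $a=1/2$ for PSST. If $\sum K_i^{-a}=\infty$, then $\liminf\|g_i\|=0$.*

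**Proof.** Take $M_i=M=\max(1,L)$. For PSST the assertion follows from Theorem 3.

For PST, suppose that $\|g_i\|\ge\varepsilon>0$ for all $i$, and let $H>0$ be a Lipschitz constant of $\nabla^2F$. The right-hand side of (17) can be replaced by $H\|d_i\|^3/6$. By Theorem 1(a), an unsuccessful iteration therefore has

$$\|d_i\|\ge\varepsilon/M\qquad\text{or}\qquad\|d_i\|^2\ge3(1-\underline\rho)\gamma_i\varepsilon/H.$$

Lemma 5 applies for every $N$ with $\delta_i=c_2\sqrt{\gamma_i}$, where $c_2>0$ does not depend on $i$ or $N$. Thus $\sum K_i^{-3/4}\le\sum\gamma_i^{3/2}<\infty$, a contradiction. □

The next theorem needs no information about the condition numbers.

**Theorem 5** *Assume (1)–(3), and let PSST be used with bounded matrices $B_i$ and arbitrary preconditioners $C_i\succ0$.*

*(a) If the sequence $x_i$ converges, then its limit is a stationary point.*

*(b) If $F$ is strictly convex and the set $\{x:F(x)\le F(x_1)\}$ is bounded, then $x_i$ converges to the minimizer of $F$.*

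*Both assertions are false for PST.*

**Proof.** Suppose that $\inf\|g_i\|>0$. By (18) and Lemma 5, the radii are bounded away from zero. Hence infinitely many iterations are successful, and by (11) their steps are bounded away from zero. So $x_i$ does not converge, which proves (a).

Under the assumptions of (b), we can then choose a subsequence of successful iterations along which $x_i\to\bar x$ and $d_i\to\bar d\ne0$. Since $F(x_i)$ converges, $F(\bar x+\bar d)=F(\bar x)$. By (8) and (9), along this subsequence

$$0<-g_i^Td_i\le2\big(F(x_i)-F(x_{i+1})\big)/\underline\rho\to0.$$

Thus $\nabla F(\bar x)^T\bar d=0$, which contradicts strict convexity. Therefore $\liminf\|g_i\|=0$, and a subsequence tends to the minimizer. The values $F(x_i)$ are monotone and the minimizer is unique, so the whole sequence converges to it.

For PST, take $F(x)=\|x\|^2/2$ on $\mathcal R^2$, $B_i=0$ and $\|x_1\|=2\Delta_1/(1-\overline\beta)$. As long as $\|x_i\|\ge\Delta_i$, Lemma 1 provides $C_i$ for which $\|d_i\|=\Delta_i$ and $-g_i^Td_i=\Delta_i^2/(2-\underline\rho)$. Then $\rho_i=\underline\rho/2$, so the step is accepted and $\Delta_{i+1}\le\overline\beta\Delta_i$. The total length of these steps is at most $\|x_1\|/2$. Hence the construction continues indefinitely, and $x_i$ tends to a nonzero point. □

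## 4 Worst-case examples

We now show that Theorems 3 and 4 cannot be improved. The parameters of the method, $k$ and $\Delta_1$ are arbitrary but fixed. We also fix $\beta\in[\underline\beta,\overline\beta]$.

Both constructions prescribe the radii and the ratios in advance. Given $\Delta_1\ge\delta_1\ge\delta_2\ge\dots>0$, define

$$(\Delta_{i+1},\hat\rho_i)=\begin{cases}(\beta\Delta_i,\ \underline\rho/2)&\text{if }\beta\Delta_i\ge\delta_i,\\(\Delta_i,\ \underline\rho)&\text{otherwise.}\end{cases} \tag{19}$$

If $\|d_i\|=\Delta_i$ and $\rho_i=\hat\rho_i$, then every step is accepted and (2)–(3) hold. Such a run also obeys the common rule that enlarges the radius only when $\rho_i$ reaches a second threshold larger than $\underline\rho$.

Induction gives $\Delta_i\ge\delta_i$. The radii in the first case of (19) form a geometric sequence, and those in the second are less than $\delta_i/\beta$. Hence every positive nonincreasing sequence $\chi_i$ satisfies

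$$\sum_{i=1}^N\chi_i\Delta_i\le\frac{\chi_1\Delta_1}{1-\beta}+\frac1\beta\sum_{i=1}^N\chi_i\delta_i. \tag{20}$$

**Theorem 6** *Put $a=1$ for PST and $a=1/2$ for PSST.*

*(a) If $\sum1/(M_iK_i^a)<\infty$, there are a function on $\mathcal R^2$ satisfying (1) and a run satisfying (2), (3) and (7) in which $\|g_i\|$ is a positive constant.*

*(b) There are $c,\varepsilon_0>0$ with the following property. For all $M,K\ge1$ and $0<\varepsilon\le\varepsilon_0$, there are a function on $\mathcal R^2$ with $L=1$ and $F(x_1)-\inf F\le2$, and a run satisfying (2)–(3) with $\|B_i\|\le M$ and $\kappa(C_i)\le K$, such that*

$$\|g_i\|=\varepsilon\qquad\text{for all }i\le cMK^a\varepsilon^{-2}.$$

**Proof.** Let $0<\varepsilon\le\underline\rho\Delta_1/4$, and use (19) with

$$\delta_i=\frac{4\varepsilon\gamma_i^{2a-1}}{\underline\rho M_i}.$$

We first construct a run for the linear function $-\varepsilon e_1^Tx$, starting at $x_1=0$. By Lemma 1, choose $C_i$ with $\kappa(C_i)=K_i$ so that the first CG direction is a positive multiple of $p=(\gamma_i,\sqrt{1-\gamma_i^2})^T$. The step $\Delta_ip$ gives the actual decrease $\varepsilon\gamma_i\Delta_i$.

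For PST, take

$$B_i=-\mu_iI,\qquad\mu_i=\frac{2\varepsilon\gamma_i}{\Delta_i}\left(\frac1{\hat\rho_i}-1\right).$$

The curvature is negative, so $d_i=\Delta_ip$. Moreover, $\|B_i\|\le4\varepsilon\gamma_i/(\underline\rho\Delta_i)\le M_i$.

For PSST, take

$$B_i=\operatorname{diag}(\varepsilon/\Delta_i,0)-\mu_iI,\qquad\mu_i=\frac{2\varepsilon\gamma_i}{\Delta_i}\left(\frac1{\hat\rho_i}-1+\frac{\gamma_i}2\right).$$

Here $B_i+\mu_iI\succeq0$ and $(B_i+\mu_iI)\Delta_ie_1=-g_i$, so $\lambda_k=\lambda=\mu_i$. The first CG iterate is $(\Delta_i/\gamma_i)p$, and again $d_i=\Delta_ip$. Moreover,

$$\|B_i\|\le\max(\varepsilon/\Delta_i,\mu_i)\le4\varepsilon/(\underline\rho\Delta_i)\le M_i.$$

In both cases substitution gives $-Q_i(d_i)=\varepsilon\gamma_i\Delta_i/\hat\rho_i$, so $\rho_i=\hat\rho_i$. By (20) and $\gamma_i^{2a}\le4K_i^{-a}$,

$$e_1^Tx_{N+1}=\sum_{i=1}^N\gamma_i\Delta_i\le\frac{\Delta_1}{1-\beta}+\frac{16\varepsilon}{\beta\underline\rho}\sum_{i=1}^N\frac1{M_iK_i^a}. \tag{21}$$

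For $X>0$, define $F(x)=\psi(e_1^Tx)$, where

$$\psi(t)=\begin{cases}-\varepsilon t,&t\le X,\\-\varepsilon X-\varepsilon^2\tanh((t-X)/\varepsilon),&t>X.\end{cases}$$

This function satisfies (1) with $L=1$, and $F(0)-\inf F=\varepsilon X+\varepsilon^2$. The constructed run is a run for $F$ as long as $e_1^Tx_i\le X$.

For (a), take $X$ equal to the limit of the right-hand side of (21). For (b), take $M_i=M$, $K_i=K$, $X=1/\varepsilon$ and

$$\varepsilon_0=\min\left(1,\ \frac{\underline\rho\Delta_1}4,\ \frac{1-\beta}{2\Delta_1}\right).$$

The right-hand side of (21) is then at most $X$ whenever $N\le\beta\underline\rho MK^a/(32\varepsilon^2)$. □

In the example for PSST, the shift equals the exact multiplier. Thus one Lanczos step already yields the exponent $1/2$, and no number of further steps improves it.

The preconditioners in Theorem 6 are unrelated to the model matrices. In the next example the preconditioner is the exact Hessian, so the preconditioned matrix is the identity.

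**Theorem 7** *Put $a=3/4$ for PST and $a=1/2$ for PSST, and suppose that $\sum K_i^{-a}<\infty$. There are a function on $\mathcal R^{k+1}$ satisfying (1), with a Lipschitz continuous Hessian, and a run satisfying (2)–(3) such that*

$$B_i=C_i=\nabla^2F(x_i)\succ0,\qquad\inf_i\|g_i\|>0,$$

*and $\kappa(C_i)\le K_i$ for all sufficiently large $i$.*

Theorem 4 also covers finitely many exceptions to $\kappa(C_i)\le K_i$, since the $K_i$ can be multiplied by a constant.

**Proof.** (a) *Parameters.* Put

$$\varepsilon=\frac{\Delta_1}{(1+4^{k+1})(k+1)^2},\qquad\chi_i=\min\Big(\chi,\ \max\big(\sqrt{k/K_i},\,i^{-2}\big)\Big),$$

where $0<\chi\le\min(1,\Delta_1^2)$. Use (19) with $\delta_i=\sqrt{\chi_i}$ for PST and with $\delta_i=\Delta_1$ for PSST. In the latter case the radius is constant. In both cases

$$\Delta_i^2\ge\chi_i,\qquad\sum\Delta_i=\infty. \tag{22}$$

The hypothesis implies $\sum\chi_i\delta_i<\infty$, and this sum tends to zero with $\chi$ by dominated convergence. By (20), we can fix $\chi$ so small that

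$$\sum\chi_i\Delta_i\le\varepsilon/2. \tag{23}$$

(b) *Iterates.* Let $D=\operatorname{diag}(1,\dots,k)$, $e=(1,\dots,1)^T\in\mathcal R^k$ and $S=e^TDe$. We construct

$$F(u,v)=\tfrac12u^TDu+\varphi(v),\qquad u\in\mathcal R^k,\ v\in\mathcal R,$$

with iterates $x_i=(\varepsilon s_ie,v_i)$. Starting from $s_1=1$ and $v_1=0$, define

$$h_i=\frac{\Delta_i}{\sqrt{1+ks_i^2\chi_i^2}},\qquad t_i=\frac{\chi_ih_i}{\varepsilon},\qquad s_{i+1}=(1-t_i)s_i,\qquad v_{i+1}=v_i+h_i.$$

By (23), $\sum t_i\le1/2$, so $1/2\le s_i\le1$. Hence $\Delta_i/\sqrt{k+1}\le h_i\le\Delta_i$, and $v_i\to\infty$ by (22). Prescribe $\varphi(v_1)=0$ and

$$\varphi'(v_i)=-\varepsilon\chi_i,\qquad\varphi''(v_i)=\chi_i^2,$$

$$\varphi(v_{i+1})-\varphi(v_i)=\varepsilon^2\big(t_i-t_i^2/2\big)\big(s_i^2S-\hat\rho_i(s_i^2S+1)\big). \tag{24}$$

With these data,

$$g_i=\varepsilon(s_iDe,-\chi_i),\qquad B_i=\operatorname{diag}(D,\chi_i^2).$$

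Thus $\varepsilon/2\le\|g_i\|\le\varepsilon(k+1)^2$. Since $K_i\to\infty$, we also have $\kappa(B_i)=k/\chi_i^2\le K_i$ for large $i$.

For PSST, Lemma 4 with $h=1$, $b=\varepsilon/2$ and $|b_0|\le\varepsilon$ gives $\lambda_k=0$. So in both methods, with $C_i=B_i$, the first CG iterate is the Newton step $\varepsilon(-s_ie,1/\chi_i)$. Its norm is $\Delta_i/t_i>\Delta_i$. Therefore $d_i$ is $t_i$ times the Newton step, and $x_i+d_i=x_{i+1}$.

The predicted decrease is $\varepsilon^2(t_i-t_i^2/2)(s_i^2S+1)$. The term $\frac12u^TDu$ decreases by $\varepsilon^2(t_i-t_i^2/2)s_i^2S$. Hence (24) gives $\rho_i=\hat\rho_i$.

(c) *Interpolation.* On $[v_i,v_{i+1}]$, let $\varphi$ be the Hermite polynomial of degree at most five with the prescribed values and first two derivatives at both ends. For $v<0$, use the quadratic Taylor polynomial at $0$, which is nonnegative there. Then $\varphi$ is twice continuously differentiable on $\mathcal R$.

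Consider $\Phi_i(\tau)=\varphi(v_i+h_i\tau)-\varphi(v_i)$ on $[0,1]$. Its six interpolation data are $O(\chi_ih_i)$, uniformly in $i$. This follows from (24), $\varepsilon t_i=\chi_ih_i$, $\chi_{i+1}\le\chi_i\le1$ and $h_i\le\Delta_1$. The coefficients of $\Phi_i$ are fixed linear combinations of these data. Consequently, on $(v_i,v_{i+1})$,

$$|\varphi-\varphi(v_i)|\le c\chi_ih_i,\qquad|\varphi''|\le c\chi_i/h_i,\qquad|\varphi'''|\le c\chi_i/h_i^2,$$

where $c$ does not depend on $i$.

The first estimate and (23) show that $\varphi$ is bounded below. By (22), $\chi_i\le(k+1)h_i^2$, so the other two estimates show that $\varphi''$ is bounded and Lipschitz continuous. □

## 5 Conclusion

PST and PSST have the same best constant $\sqrt\kappa/(1+\kappa)$ in the Cauchy decrease condition, yet they tolerate different growth of the condition numbers. For bounded model matrices and $K_i=i^r$, convergence is guaranteed exactly for $r\le1$ without the shift and for $r\le2$ with it. For Newton's method with a Lipschitz continuous Hessian, the limits are $r\le4/3$ and $r\le2$. The reason is that the Lanczos multiplier is close to $\|g\|/\Delta$ when the radius is small. It therefore prevents an ill-conditioned preconditioner from forcing the radius down.

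These are worst-case results on the number of trust-region iterations. They agree with the observations in [9], but we have not tested whether this mechanism explains the timings reported there. They also concern the two methods without further safeguards. Replacing the computed step by the Euclidean Cauchy step whenever the latter has a lower model value gives a different method, to which our lower bounds do not apply.
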